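# The cost of ratio-based forcing terms in inexact Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract**

An, Mo and Liu choose the forcing terms of the inexact Newton method by comparing the ratio of actual to predicted reduction with three thresholds. This paper determines how far such a choice can be improved. We study Newton–GMRES in exact arithmetic, with backtracking by a fixed factor or by quadratic interpolation. The systems are strongly monotone and of unrestricted dimension, with Lipschitz Jacobian, condition bound $\kappa$ above a fixed constant, and Kantorovich quantity $h$. For their choice, the worst-case number of GMRES iterations needed to reduce the residual by a factor $\varepsilon$ is of exact order $\kappa(h^2+\log(1/\varepsilon))$. A constant forcing term needs only $O(\kappa(h+\log(1/\varepsilon)))$. No rule that sees only the ratios can combine the latter bound with a guarantee of superlinear convergence, and a guarantee of $R$-order above one makes the cost exponential in $h$. Here a guarantee must cover all steps that satisfy the inexact Newton condition. We then consider rules that see the backtracking numbers and compare the ratios with a given set of thresholds. For each threshold set, we find the best local rate that can be guaranteed with inner work proportional to the number of steps plus the digits gained. This rate is superlinear exactly when the thresholds accumulate at 1.

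*MSC:* 65H10; 65F10; 65Y20

*Keywords:* Forcing terms; Inexact Newton method; GMRES method; Oversolving; Lower bounds

## 1. Introduction

Let $F:R^n\to R^n$ be continuously differentiable. Large systems $F(x)=0$ are commonly solved by the inexact Newton method [5], whose step $\bar s_k$ has only to satisfy

$$\|F(x_k)+F'(x_k)\bar s_k\|\le\bar\eta_k\|F(x_k)\|. \tag{1}$$

The *forcing term* $\bar\eta_k$ decides how the work is divided between the outer and the inner iteration. We study the globalized method of Eisenstat and Walker [6], with GMRES [11] as inner solver and with Euclidean norms.

**Algorithm 1.1.** INB (Inexact Newton backtracking [6])

1. Fix $x_0$, $\ \eta_{\max},\alpha\in(0,1)$ and $0<\theta_{\min}\le\theta_{\max}<1$.
2. For $k=0,1,2,\ldots$, while $F(x_k)\ne0$:
   - 2.1. Select $\bar\eta_k\in(0,\eta_{\max}]$.
   - 2.2. Run unrestarted GMRES on $F'(x_k)s=-F(x_k)$ from $s=0$. Let $\bar s_k$ be the first iterate that satisfies (1).
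   - 2.3. Set $t=1$. While $\|F(x_k+t\bar s_k)\|>[1-\alpha t(1-\bar\eta_k)]\|F(x_k)\|$, replace $t$ by $\theta t$, where $\theta\in[\theta_{\min},\theta_{\max}]$.
   - 2.4. Put $t_k=t$, $\ s_k=t_k\bar s_k$ and $x_{k+1}=x_k+s_k$.

The factor $\theta$ minimizes over $[\theta_{\min},\theta_{\max}]$ the quadratic that matches $H(0)$, $H'(0)$ and $H(1)$, where $H(\tau)=\|F(x_k+\tau t\bar s_k)\|^2$. The case $\theta_{\min}=\theta_{\max}$ gives a fixed factor. This is the implementation of [1], except that arithmetic and Jacobian–vector products are exact and the loops are not capped.

Let $m_k$ and $j_k$ be the numbers of GMRES iterations and of backtracks in step $k$, and let $W_N=\sum_{k<N}m_k$. We write $W(\varepsilon)$ for $W_N$ at the first $N$ with $\|F(x_N)\|\le\varepsilon\|F(x_0)\|$.

Small forcing terms give fast local convergence [5]. They may also cause *oversolving*, in which the linear residual is reduced without a matching reduction of $\|F\|$ [7,12]. The following choices are in use.

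1. A constant forcing term.
2. The two choices of Eisenstat and Walker [7]. The first measures the error of the last linear model. The second is a multiple of $(\|F(x_k)\|/\|F(x_{k-1})\|)^\omega$, with $1<\omega\le2$.
3. The choice of An, Mo and Liu [1], which is driven by the ratio

$$r_k=\frac{\mathrm{Ared}_k}{\mathrm{Pred}_k}=\frac{\|F(x_k)\|-\|F(x_k+s_k)\|}{\|F(x_k)\|-\|F(x_k)+F'(x_k)s_k\|}.$$

Given $\bar\eta_0\in(0,1)$ and $0<p_1<p_2<p_3<1$ with $p_1<\frac12$, the third choice is

$$\bar\eta_{k+1}=\begin{cases}1-2p_1,& r_k<p_1,\\ \bar\eta_k,& p_1\le r_k<p_2,\\ 0.8\bar\eta_k,& p_2\le r_k<p_3,\\ 0.5\bar\eta_k,& r_k\ge p_3.\end{cases}\tag{2}$$

A safeguard sets $\bar\eta_{k+1}=0.5\bar\eta_k$ instead when $r_{k-1},r_k<p_1$ and $\bar\eta_{k-1},\bar\eta_k>0.1$. We call this the AML choice, and assume $\max\{\bar\eta_0,1-2p_1\}\le\eta_{\max}$. See [3] for a later adaptive choice.

In [1] the AML choice is proved to be locally $Q$-superlinearly convergent, and it performs well in experiments. Remark 2.2 of that paper suggests refining it with more thresholds. How much can be gained in this way, or by any other use of the ratios?

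To make the question precise, let $\mathcal F(\kappa,h)$ be the class of problems $(F,x_0)$, in any dimension, for which there are $\mu,\gamma>0$ such that, for all $x$ and $y$,

$$y^TF'(x)y\ge\mu\|y\|^2,\qquad \|F'(x)\|\le\kappa\mu,\qquad \|F'(x)-F'(y)\|\le\gamma\|x-y\|,\qquad \gamma\|F(x_0)\|\le h\mu^2 .$$

We say that a rule *guarantees* a local rate if the rate holds

- for every $F$ whose Jacobian is Lipschitz continuous near a nonsingular root,
- for every $x_0$ close enough to that root, and
- for all steps satisfying (1), whichever solver produces them.

The local theorems of [1,5,7] are independent of the solver in the same way.

For $\kappa$ above a fixed constant, we prove that the worst case of $W(\varepsilon)$ on $\mathcal F(\kappa,h)$ is of exact order $\kappa(h^2+\log(1/\varepsilon))$ for the AML choice. For a constant forcing term it is $O(\kappa(h+\log(1/\varepsilon)))$. The loss is unavoidable for superlinear rules that see only the ratios. If such a rule guarantees a residual reduction by $e^{-\Lambda(N)}$ in $N$ local steps, then on some problem it spends at least $c\kappa\Lambda(\lfloor ch\rfloor)$ GMRES iterations before the residual is halved.

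We then let the rule see the backtracking numbers too, but allow it only to compare the ratios with a set $P$ of thresholds. Suppose that its inner work must stay proportional to the number of steps plus the digits gained. We show that the least number of local steps in which it can guarantee a residual $e^{-L}$ is of the order of an explicit integral $T_P(L)$. For finite $P$ this means linear convergence.

We know of no earlier lower bound on the inner work of these rules. The closest results concern one level of the iteration only. Yudin and Gasnikov [14] prove that Gauss–Newton-type methods need order $h$ linearizations on a class of uniformly nondegenerate systems. For linear systems, Greenbaum, Pták and Strakoš [9] and Vecharynski and Langou [13] construct problems with prescribed GMRES convergence curves. We borrow the interpolation of a prescribed run from Cartis, Gould and Toint [4], and our linear block is of the kind used in Krylov lower bounds [10]. The question about thresholds is analogous to the search for the coarsest stabilizing quantizer in control theory [8].

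Section 2 constructs problems on which Algorithm INB has a prescribed history. Section 3 treats rules that see only the ratios, Section 4 treats thresholds, and Section 5 concludes.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on the parameters of the algorithm and on the rule, but never on $n$, $\kappa$, $h$, $\varepsilon$ or $N$. Logarithms are natural.

## 2. The hard problems

Let $\mathcal K_m(A,z)=\operatorname{span}\{z,Az,\ldots,A^{m-1}z\}$. If $\rho=z-As$ is a GMRES residual, then $\rho\perp As$. Hence

$$\|As\|\le\|z\|,\qquad z^T\rho=\|\rho\|^2. \tag{3}$$

The construction needs three lemmas. The first is a weak form of a known bound [2], for which we give a short proof.

**Lemma 2.1.** *Assume that $y^TAy\ge\mu\|y\|^2$ for all $y$, where $\mu>0$, and that $\|A\|\le\kappa\mu$. Then GMRES reaches the relative residual $\eta\in(0,1)$ within $9\kappa\log(3/\eta)$ iterations.*

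**Proof.** Let $t=m/(e^2\kappa\mu)$, and let $p$ be the Taylor polynomial of degree $m$ of $\xi\mapsto e^{-t\xi}$. Then $p(0)=1$. Since $\|e^{-tA}\|\le e^{-t\mu}$ and $j!\ge(j/e)^j$,

$$\|p(A)\|\le e^{-t\mu}+\sum_{j>m}\frac{(m/e^2)^j}{j!}\le e^{-m/(e^2\kappa)}+e^{-m}\le2e^{-m/(8\kappa)}.$$

So $m=\lceil8\kappa\log(2/\eta)\rceil$ iterations suffice. □

**Lemma 2.2.** *Let $\lambda\ge2$ and $q=1-1/\lambda$, and let $S$ be the lower shift matrix of order $d$. Put $A=\lambda(I-qS)$, and let $z$ be the unit vector proportional to $(1,q,\ldots,q^{d-1})^T$. Then $w^TAw\ge\|w\|^2$ for all $w$, and $\|A\|\le2\lambda$. Moreover, if $m\le d-\lambda$, then*

$$\|z-Aw\|\ge\tfrac34e^{-2m/\lambda}\qquad\text{for all }w\in\mathcal K_m(A,z).$$

**Proof.** The first two claims follow from $\|S\|\le1$. Only the first entry of $Az$ is nonzero, so vectors in $A\mathcal K_m(A,z)$ vanish beyond entry $m$. Therefore

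$$\|z-Aw\|^2\ge\frac{q^{2m}-q^{2d}}{1-q^{2d}}\ge q^{2m}(1-q^{2\lambda}).$$

Now use $q^{2\lambda}\le e^{-2}$ and $q\ge e^{-2/\lambda}$. □

**Lemma 2.3.** *Let $u_0<\cdots<u_N$, with gaps $\Delta_k=u_{k+1}-u_k\ge\Delta$. Given vectors $Y_k$ and $D_k$ for $0\le k\le N$, put*

$$E_k=\frac{Y_{k+1}-Y_k}{\Delta_k},\qquad \tilde E_k=\frac{10E_k-D_k-D_{k+1}}8 .$$

*There is a $C^\infty$ curve $Y$ on $R$ with $Y(u_k)=Y_k$ and $Y'(u_k)=D_k$. Its derivative lies in the convex hull of all the $D_k$ and $\tilde E_k$, and $\|Y''\|\le C\Delta^{-1}\max_k\max\{\|D_k\|,\|\tilde E_k\|\}$.*

**Proof.** Fix a $C^\infty$ function $\chi:R\to[0,1]$ with $\chi=1$ on $(-\infty,\frac1{20}]$, $\chi=0$ on $[\frac12,\infty)$ and $\int_0^1\chi=\frac1{10}$. On $[u_k,u_{k+1}]$, with $\tau=(u-u_k)/\Delta_k$, let

$$Y'(u)=\chi(\tau)D_k+\chi(1-\tau)D_{k+1}+[1-\chi(\tau)-\chi(1-\tau)]\tilde E_k.$$

The mean of this function over the interval is $E_k$. Continue $Y'$ by $D_0$ to the left of $u_0$ and by $D_N$ to the right of $u_N$, and integrate from $Y(u_0)=Y_0$. □

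Put $r_*=\max\{\alpha,\frac12\}$. The next theorem says that ratios in $[r_*,1]$ carry no information about backtracking. Both can be prescribed, and GMRES can be kept at its worst-case speed throughout.

**Theorem 2.1.** *There are constants $\kappa_0\ge4$, $c$ and $C$, depending only on $\eta_{\max}$ and $\theta_{\min}$, with the following property. Let $\kappa\ge\kappa_0$ and $N\ge1$. For $0\le k<N$, prescribe $\bar\eta_k\in(0,\eta_{\max}]$, $r_k\in[r_*,1]$ and an integer $j_k\ge0$. Then there are a $C^\infty$ mapping $F$ and a point $x_0$ such that Algorithm INB, run with these forcing terms, behaves as follows in every step $k<N$:*

(a) *it backtracks exactly $j_k$ times, and $t_k=\theta_{\min}^{j_k}$;*

(b) *its ratio is $r_k$, and $\|F(x_{k+1})\|\ge(1-r_kt_k)\|F(x_k)\|$;*

(c) *it takes $m_k\ge c\kappa\log(3/\bar\eta_k)$ GMRES iterations.*

*The problem belongs to $\mathcal F(\kappa,h)$ with*

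$$h=\frac{C\|F(x_0)\|}{\min_{k<N}t_k\|F(x_k)\|},$$

*and its dimension is at most $N+C\kappa\max_k\log(3/\bar\eta_k)$.*

The iterates will follow a valley that turns into a new coordinate direction at every step. A longer step leaves the valley and meets a steep wall.

**Proof.** Write $\theta=\theta_{\min}$ and $t_k=\theta^{j_k}$, and define

$$\beta=\frac4{1-\eta_{\max}^2},\qquad b=145\beta^2,\qquad \delta=\frac{3(1-\theta)}{4b},\qquad K=\frac{1+1/\theta}{\delta},\qquad M=16K^2 .$$

Let $C_1=1+K+3\beta+2b+M$, $\ \kappa_0=64C_1$ and $\lambda=\kappa/(32C_1)\ge2$.

*Step 1: the linear systems.* Take $A$ and $z$ from Lemma 2.2, with $d$ to be fixed below. Write $x=(u,y)$, where $u\in R$ and $y=(v,w)\in R^N\times R^d$. Let $e_u=(1,0)$, and let $e_0,\ldots,e_{N-1}$ be the coordinate vectors of $R^N$. Put

$$B=b\operatorname{diag}(I_N,A),\qquad g_k=\beta(e_k,z),\qquad J_k=\begin{pmatrix}1&0\\-g_k&B\end{pmatrix}.$$

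Apply GMRES with tolerance $\bar\eta_k$ to $J_k\sigma=e_u$. Suppose that it takes $m_k$ iterations and returns $\sigma_k$.

We have $x^TJ_kx\ge\frac12\|x\|^2$ and $\|J_k\|\le C_1\lambda$, whatever $d$ is. By Lemma 2.1 we can therefore fix $d\le C\kappa\max_k\log(3/\bar\eta_k)$ so that $m_k\le d-\lambda$ for all $k$.

Induction on $m$ gives $\mathcal K_m(J_k,e_u)\subset R\times Re_k\times\mathcal K_m(A,z)$. Thus $\sigma_k=(a_k,\nu_ke_k,w_k)$ with $w_k\in\mathcal K_{m_k}(A,z)$, and the residual is

$$\rho_k=e_u-J_k\sigma_k=(1-a_k,\rho_k'),\qquad \rho_k'=a_kg_k-B(\nu_ke_k,w_k).$$

By (3), $1-a_k=\|\rho_k\|^2$. Hence

$$\beta a_k\ge4,\qquad a_k\le1,\qquad \|\rho_k'\|^2=a_k(1-a_k)\le\tfrac14. \tag{4}$$

The $v$-part of $\rho_k'$ is $(\beta a_k-b\nu_k)e_k$, so (4) gives $\nu_k\ge3/b$. The $w$-part is $\beta a_kz-bAw_k$, so Lemma 2.2 gives $\bar\eta_k\ge\|\rho_k\|\ge3e^{-2m_k/\lambda}$. In particular $a_k<1$, and

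$$m_k\ge\tfrac\lambda2\log(3/\bar\eta_k). \tag{5}$$

*Step 2: the iterates.* Let

$$\pi_k=1-\|e_u-t_kJ_k\sigma_k\|=1-\|(1-t_k)e_u+t_k\rho_k\|.$$

The triangle inequality and the first component of this vector give

$$\tfrac12t_ka_k\le t_k(1-\|\rho_k\|)\le\pi_k\le t_ka_k<1. \tag{6}$$

Define $f_{k+1}=(1-r_k\pi_k)f_k$ and $\ell_k=t_kf_k$, where $f_0>0$ is chosen so that $\min_{k<N}\ell_k=1$. Set

$$x_0=0,\qquad x_{k+1}=x_k+\ell_k\sigma_k,\qquad x_k=(u_k,y_k).$$

Then $\Delta_k=u_{k+1}-u_k=\ell_ka_k\ge4/\beta$. By (4) and (6),

$$\frac{f_k-f_{k+1}}{\Delta_k}=\frac{r_k\pi_k}{t_ka_k}\in[\tfrac14,1],\qquad \frac{\|By_{k+1}-By_k\|}{\Delta_k}=\Big\|g_k-\frac{\rho_k'}{a_k}\Big\|\le2\beta .$$

Put $g_N=0$. Lemma 2.3 gives a scalar function $\phi$ and a curve $G$ with

$$\phi(u_k)=-f_k,\qquad\phi'(u_k)=1,\qquad G(u_k)=By_k,\qquad G'(u_k)=g_k,$$

$$\tfrac1{16}\le\phi'\le1,\qquad\|G'\|\le3\beta,\qquad|\phi''|+\|G''\|\le C. \tag{7}$$

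*Step 3: the mapping.* Fix a $C^\infty$ function $\psi$ with $0\le\psi'\le1$, such that $\psi=0$ on $(-\infty,1]$ and $\psi'=1$ on $[\frac12(1+1/\theta),\infty)$. Then

$$\psi(\tau)\ge\tfrac12(1-\theta)\tau\qquad\text{for }\tau\ge1/\theta. \tag{8}$$

With $V_k=\ell_k\nu_k\ge3/b$, define

$$\omega(v)=\big(V_k\psi(v_k/V_k)\big)_{k<N},\qquad\Phi(v)=\sqrt{\delta^2+\|\omega(v)\|^2}-\delta,$$

$$F(u,y)=\big(\phi(u)-K\Phi(v),\ \ By-G(u)+M(\omega(v),0)\big).$$

The Jacobian $\Omega$ of $\omega$ is diagonal with entries in $[0,1]$, and $\nabla\Phi=\Omega\omega/\sqrt{\delta^2+\|\omega\|^2}$. Take a direction $(\xi,\zeta)$, with $\zeta=(\zeta_v,\zeta_w)$, and let $Q=\zeta_v^T\Omega\zeta_v$. Then $|\nabla\Phi^T\zeta_v|\le\sqrt Q$. By (7), the quadratic form of $F'$ in this direction is at least

$$\tfrac1{16}\xi^2-3\beta|\xi|\,\|\zeta\|+b\|\zeta\|^2-K|\xi|\sqrt Q+MQ.$$

Since

$$3\beta|\xi|\,\|\zeta\|\le\tfrac1{64}\xi^2+144\beta^2\|\zeta\|^2,\qquad K|\xi|\sqrt Q\le\tfrac1{64}\xi^2+16K^2Q,$$

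we may take $\mu=\frac1{32}$. Also $\|F'\|\le1+K+3\beta+2b\lambda+M\le C_1\lambda=\kappa\mu$.

The map $\omega$ is 1-Lipschitz. The diagonal matrix $\Omega$ is Lipschitz in the operator norm, with constant at most $\frac b3\max|\psi''|$. The map $\omega\mapsto\omega/\sqrt{\delta^2+\|\omega\|^2}$ is bounded by 1 and is $\delta^{-1}$-Lipschitz. Together with (7), these facts show that $F'$ has a Lipschitz constant $\gamma\le C$, independent of $N$, $d$ and $\kappa$.

*Step 4: the run.* The $v$-part of $x_k$ is $\sum_{i<k}V_ie_i$, and there $\omega=0$ and $\Omega=0$. Hence

$$F(x_k)=-f_ke_u\quad(k\le N),\qquad F'(x_k)=J_k\quad(k<N).$$

In particular $\gamma\|F(x_0)\|/\mu^2\le Cf_0$. As $\min_k\ell_k=1$, this is the stated value of $h$.

Suppose that the algorithm has reached $x_k$, with $k<N$. GMRES takes $m_k$ iterations and returns $\bar s_k=f_k\sigma_k$, so (c) follows from (5).

Consider a trial point $x_k+\ell\sigma_k$ with $\ell=\theta^if_k$ and $i<j_k$. Then $\ell\ge\ell_k/\theta\ge1$. At this point (8) gives $\|\omega\|\ge\frac12(1-\theta)\ell\nu_k\ge2\delta\ell$, so $\Phi\ge\delta\ell$. The first component of $F$ is therefore at most

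$$-f_k+\ell-K\delta\ell=-f_k-\ell/\theta,$$

and the point is rejected.

For $H(\tau)=\|F(x_k+\tau\ell\sigma_k)\|^2$ we have $H'(0)=-2f_k\ell a_k$ and $H(1)-H(0)\ge2f_k\ell/\theta$. The interpolating quadratic is thus convex, with minimizer

$$\frac{|H'(0)|}{2\,(H(1)-H(0)+|H'(0)|)}\le\frac\theta2 .$$

So the algorithm uses the factor $\theta=\theta_{\min}$.

After $j_k$ backtracks the trial point is $x_{k+1}$. There $\mathrm{Pred}_k=\pi_kf_k$ and $\mathrm{Ared}_k=r_k\pi_kf_k$. By (6),

$$\alpha t_k(1-\bar\eta_k)\le r_k\pi_k\le r_kt_k.$$

The left inequality shows that the point is accepted, which proves (a). The right inequality completes (b). □

## 3. Rules that see only the ratios

### 3.1. The general lower bound

A *ratio rule* is a choice in which $\bar\eta_k\in(0,\eta_{\max}]$ is a function of $k$ and $r_0,\ldots,r_{k-1}$. Dependence on earlier forcing terms is thereby included. Its *nominal terms* $\eta_k^\circ$ are the values produced when all the ratios equal 1. The AML choice is a ratio rule with $\eta_k^\circ=2^{-k}\bar\eta_0$.

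For comparison, we first record the standard estimate of the number of outer steps. Given a problem in $\mathcal F(\kappa,h)$, enlarge $\gamma$ so that $\gamma\|F(x_0)\|=h\mu^2$, and put $h_k=\gamma\|F(x_k)\|/\mu^2$.

**Lemma 3.1.** *Let $(F,x_0)\in\mathcal F(\kappa,h)$ with $h\ge1$, and let $0<\varepsilon\le\frac12$. For any forcing terms in $(0,\eta_{\max}]$ and any $t\in(0,1]$,*

$$\|F(x_k+t\bar s_k)-F(x_k)-tF'(x_k)\bar s_k\|\le\tfrac12h_kt^2\|F(x_k)\|. \tag{9}$$

*The full step is accepted if $h_k\le\bar h:=2(1-\alpha)(1-\eta_{\max})$. The quantity $h_k$ falls below any fixed positive constant within $O(h)$ steps, and $\|F(x_k)\|\le\varepsilon\|F(x_0)\|$ within $O(h+\log(1/\varepsilon))$ steps.*

**Proof.** By (3), $\|\bar s_k\|\le\|F(x_k)\|/\mu$, which gives (9). By (1) and (9), a trial value $t$ is accepted whenever $th_k\le\bar h$. Hence $t_k\ge\min\{1,\theta_{\min}\bar h/h_k\}$. The acceptance test then gives $h_{k+1}\le h_k-c\min\{1,h_k\}$, and both counts follow. □

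By Lemmas 2.1 and 3.1, a constant forcing term has $W(\varepsilon)=O(\kappa(h+\log(1/\varepsilon)))$.

**Theorem 3.1.** *There is $c>0$ such that, for every ratio rule, $\kappa\ge\kappa_0$ and $h\ge1$, some problem in $\mathcal F(\kappa,h)$ satisfies*

$$\|F(x_N)\|\ge\tfrac34\|F(x_0)\|,\qquad W(\tfrac12)\ge W_N\ge c\kappa\sum_{k<N}\log(3/\eta_k^\circ),\qquad\text{where }N=\lfloor ch\rfloor .$$

**Proof.** We may assume $N\ge1$. Choose $j$ so that $t=\theta_{\min}^j$ satisfies $\theta_{\min}/(4N)<t\le1/(4N)$. Apply Theorem 2.1 with $\bar\eta_k=\eta_k^\circ$, $\ r_k=1$ and $j_k=j$ for all $k<N$. By induction on $k$, the rule itself produces these forcing terms on the resulting problem.

By (b), $\|F(x_k)\|\ge(1-t)^N\|F(x_0)\|\ge\frac34\|F(x_0)\|$ for $k\le N$. So the problem lies in $\mathcal F(\kappa,CN)$, which is contained in $\mathcal F(\kappa,h)$ if $c$ is small. Summing (c) gives the bound on $W_N$. □

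The same sum limits the local rate. For the scalar equation $F(x)=x$, the steps $\bar s_k=-(1-\bar\eta_k)x_k$ satisfy (1), are accepted, and have ratio 1. Thus

$$\log\frac{|F(x_0)|}{|F(x_N)|}=\sum_{k<N}\log(1/\eta_k^\circ). \tag{10}$$

Every improvement of the guaranteed local rate therefore raises the lower bound on the global cost. In particular, (10) and Theorem 3.1 give the following.

**Corollary 3.1.** *Let $\kappa\ge\kappa_0$, and let $W^*(\kappa,h)$ be the supremum of $W(\frac12)$ over $\mathcal F(\kappa,h)$ for a given ratio rule.*

(i) *If the rule guarantees superlinear convergence, then $W^*(\kappa,h)/(\kappa h)\to\infty$ as $h\to\infty$.*

(ii) *If the rule guarantees an $R$-order greater than one, then $W^*(\kappa,h)\ge\kappa e^{ch}$ for all large $h$.*

### 3.2. The choice of An, Mo and Liu

For the AML choice the lower bound is sharp in all three parameters.

**Theorem 3.2.** *Let $\kappa\ge\kappa_0$, $\ h\ge1$ and $0<\varepsilon\le\frac12$. For the AML choice, with any admissible parameters,*

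$$c\kappa\Big(h^2+\log\frac1\varepsilon\Big)\le\sup_{\mathcal F(\kappa,h)}W(\varepsilon)\le C\kappa\Big(h^2+\log\frac1\varepsilon\Big).$$

**Proof.** Theorem 3.1 with $\eta_k^\circ=2^{-k}\bar\eta_0$ gives the lower bound $c\kappa h^2$ for all $h$ above a constant.

Next take $F(x)=Ax-z$ and $x_0=0$, with $A$ and $z$ from Lemma 2.2 and $\lambda=\kappa/2$. This problem lies in $\mathcal F(\kappa,h)$, and $x_k\in\mathcal K_{W_k}(A,z)$ by induction. Hence either $W(\varepsilon)>d-\lambda$ or $\frac34e^{-2W(\varepsilon)/\lambda}\le\varepsilon$. For large $d$, both cases give $W(\varepsilon)\ge\frac\kappa8\log(1/\varepsilon)$. This also covers bounded $h$, and the lower bound follows.

For the upper bound, (2) and its safeguard give $\bar\eta_k\ge2^{-k}\min\{\bar\eta_0,1-2p_1\}$. So $W_N\le C\kappa N^2$ by Lemma 2.1, and it remains to bound the number of steps.

By Lemma 3.1, there is $k_0=O(h)$ such that

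$$h_k\le\min\{1,\ \bar h,\ 2(1-\eta_{\max})(1-p_3)\}\qquad\text{for }k\ge k_0 .$$

These steps are full steps, and (9) gives $1-r_k\le h_k/(2(1-\eta_{\max}))\le1-p_3$. So the forcing term is halved in each of them.

Let $\varrho=\max\{\frac12,\,1-\alpha(1-\eta_{\max})\}$. Then $\bar\eta_{k_0+i}\le\varrho^i$, and $h_{k_0+i}\le\varrho^i$ by the acceptance test. By (1) and (9), step $k_0+i$ multiplies the residual norm by at most $2\varrho^i$. Consequently

$$\|F(x_{k_0+i})\|\le2^i\varrho^{\,i(i-1)/2}\|F(x_0)\|.$$

The tolerance is thus met with $N=O(h+\sqrt{\log(1/\varepsilon)})$, which proves the upper bound. □

**Remark 3.1.** The term $\kappa h^2$ is attained in dimension $O(\kappa h)$. The same lower bound holds for every refinement of (2) that multiplies the forcing term by a fixed factor less than 1 when the ratio equals 1.

**Remark 3.2.** With the parameters used in [1], the ratio hides backtracking on every problem. The acceptance test and (3) give $\mathrm{Ared}_k\ge\alpha t_k(1-\bar\eta_k)\|F(x_k)\|$ and $\mathrm{Pred}_k\le t_k\|F(x_k)\|$. Hence

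$$r_k\ge\alpha(1-\bar\eta_k).$$

For $\alpha=\bar\eta_0=0.5$, $\ p_1=0.1$ and $p_2=0.4$, induction gives $r_k\ge0.25$. So neither the first case of (2) nor the safeguard is ever used. Once $\bar\eta_k\le0.2$, each later forcing term is at most $0.8$ times its predecessor, however poor the progress is. Table 4 of [1] shows an instance: the eighth step backtracks, its ratio is $0.708$, and the forcing term is halved.

## 4. The choice of the thresholds

Section 3 suggests telling the rule when backtracking has occurred. We now show that what can then be achieved is determined by the thresholds.

Let $P\subset(0,1)$ be a finite set or an increasing sequence tending to 1. A *$P$-rule* chooses $\bar\eta_k\in(0,\eta_{\max}]$ as a function of $k$, of $j_0,\ldots,j_{k-1}$, and of the outcomes of the tests $r_i\ge p$ for $i<k$ and $p\in P$. The AML choice is a $P$-rule with three thresholds.

Call a rule *economical* if there is a constant $C$ such that

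$$W_N\le C\kappa\Big(N+\log\frac{\|F(x_0)\|}{\|F(x_N)\|}\Big) \tag{11}$$

for all $\kappa$, $h$ and $N$ and all problems in $\mathcal F(\kappa,h)$. Thus the inner work must be justified by the digits gained, up to a fixed allowance per step. By Lemma 2.1, constant forcing terms are economical, and so is the second choice of Eisenstat and Walker, capped at $\eta_{\max}$. By Theorem 3.1 and (10), no economical ratio rule guarantees superlinear convergence.

The *level* of a threshold $p$ is $\log\frac1{1-p}$. For $\tau\in[0,\infty]$, let $[\tau]_P$ be the supremum of 1 and of all levels that do not exceed $\tau$. Define

$$T_P(L)=\int_0^L\frac{d\tau}{[\tau]_P}.$$

The function $[\tau]_P$ is nondecreasing, and $1\le[\tau]_P\le\max\{1,\tau\}$. Hence $\log L\le T_P(L)\le L$ for $L\ge1$. For a run of the algorithm, put

$$L_k=\log\frac1{\|F(x_k)\|},\qquad b_k=\log\frac1{\bar\eta_k},\qquad\tau_k=\log\frac1{1-r_k},$$

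with $\tau_k=\infty$ if $r_k\ge1$. Note that $[\tau_k]_P$ is determined by the tests $r_k\ge p$.

**Theorem 4.1.** *Let an economical $P$-rule be applied to the scalar equation $F(x)=x+x^2=0$, from any $x_0>0$ with $F(x_0)\le1-r_*$. Use the steps $\bar s_k=-(1-\bar\eta_k)F(x_k)/F'(x_k)$, which satisfy (1). Then there is a constant $D$, depending on the rule and on $x_0$, such that*

$$T_P(L_N)\le D(N+1)\qquad\text{for all }N.$$

**Proof.** The iterates stay positive. Write $f_k=F(x_k)$. We have $F'(x_k)^2=1+4f_k$ and $F(x_k+\bar s_k)=\bar\eta_kf_k+\bar s_k^2$. So the ratio of the full step satisfies

$$1-r_k=\frac{(1-\bar\eta_k)f_k}{1+4f_k}.$$

By induction, $r_*\le r_k<1$, every full step is accepted, and $f_k$ decreases. Moreover

$$\tau_k\le L_k+C,\qquad L_N\le L_0+\sum_{k<N}b_k. \tag{12}$$

We now build a second problem that the rule cannot distinguish from this one. Let $r_k'$ be the largest element of $\{r_*\}\cup\{p\in P:p\le r_k\}$. Then $r_k'$ passes the same tests as $r_k$, and $\log\frac1{1-r_k'}\le C[\tau_k]_P$.

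Apply Theorem 2.1 with $\kappa=\kappa_0$ and the data $\bar\eta_k$, $r_k'$, $j_k=0$ for $k<N$. By induction, the rule chooses the same forcing terms on this problem. By (b), step $k$ decreases $\log\|F\|$ by at most $C[\tau_k]_P$. Put $\Sigma_N=\sum_{k<N}[\tau_k]_P$, so that $\Sigma_N\ge N$. Then (c) and (11) give

$$\sum_{k<N}b_k\le C\Sigma_N .$$

Together with (12), this yields a constant $D$ such that

$$\max\{L_N,\tau_N\}\le Z_N:=D(1+\Sigma_N)\qquad\text{for all }N\ge0 .$$

Now $Z_{N+1}-Z_N=D[\tau_N]_P\le D[Z_N]_P$. By monotonicity of $[\,\cdot\,]_P$, it follows that $T_P(Z_{N+1})-T_P(Z_N)\le D$. Since $T_P(Z_0)\le D$, we obtain $T_P(L_N)\le T_P(Z_N)\le D(N+1)$. □

No backtracking occurs in either problem. So the bound is not removed by computing the ratio from the undamped step.

The bound is attained by the $P$-rule that starts from $\bar\eta_0=\eta_{\max}$ and sets

$$\bar\eta_{k+1}=\begin{cases}\eta_{\max},& j_k>0,\\[2pt] \min\big\{\eta_{\max},\ \max\{\bar\eta_k^2,\ e^{-[\tau_k]_P}\}\big\},& j_k=0.\end{cases}\tag{13}$$

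The term $\bar\eta_k^2$ is modelled on the safeguards in [7].

**Theorem 4.2.** *The rule (13) has the following properties.*

(i) *It is economical. For $h\ge1$ and $0<\varepsilon\le\frac12$, it has $W(\varepsilon)=O(\kappa(h+\log(1/\varepsilon)))$ on $\mathcal F(\kappa,h)$.*

(ii) *It guarantees locally that $\|F(x_k)\|\le e^{-L}$ is reached in $O(T_P(L))$ steps as $L\to\infty$. If $P$ is infinite, the convergence is $Q$-superlinear.*

**Proof.** For a full step, $\|F(x_{k+1})\|=\|F(x_k)+F'(x_k)s_k\|+(1-r_k)\mathrm{Pred}_k$. This is at most $(\bar\eta_k+e^{-\tau_k})\|F(x_k)\|$. Hence

$$L_{k+1}-L_k\ge\min\{b_k,\tau_k\}-\log2. \tag{14}$$

(i) From (13), (14) and $[\tau]_P\le\tau+1$, we get $b_{k+1}\le C+2(L_{k+1}-L_k)$ after a full step. After a damped step the same bound is immediate, because $L_k$ increases. Summing and using Lemma 2.1,

$$W_N\le C\kappa\,(N+L_{N-1}-L_0).$$

This implies (11). At the first $N$ that meets the tolerance we have $L_{N-1}-L_0<\log(1/\varepsilon)$, and Lemma 3.1 bounds $N$.

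(ii) In this part the constants may depend on the problem. Near a nonsingular root, (1) implies $\|\bar s_k\|\le C\|F(x_k)\|$. The error of the linear model is then $O(\|F(x_k)\|^2)$, so the full step has $1-r_k\le C\|F(x_k)\|$. If $x_0$ is close enough to the root, it follows by induction that $r_k\ge\alpha$, that all full steps are accepted, and that the iterates stay near the root and converge at least linearly.

For finite $P$ we have $T_P(L)\ge cL$, and the claim follows. Let $P$ be infinite, and assume that no iterate is a root. For some $C_0\ge0$ we have $\tau_k\ge z_k:=L_k-C_0$, and $z_k$ increases to infinity. By (13), for large $k$,

$$b_{k+1}\ge\min\{2b_k,[z_k]_P\}.$$

Hence $b_k\to\infty$, and (14) gives $Q$-superlinear convergence.

Choose $k_0$ with $b_{k_0}\ge2$ and $[z_{k_0}]_P\ge2$. Define $c_{k_0}=2$ and $c_{k+1}=\min\{2c_k,[z_k]_P\}$. By induction, $c_k$ is nondecreasing, $c_k\le b_k$, and $c_k\le[z_k]_P\le z_k\le\tau_k$. So (14) gives $z_{k+1}-z_k\ge c_k/2$. For each $k\ge k_0$, one of two cases holds:

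- $[z_{k+1}]_P<2c_k$, and then $T_P(z_{k+1})-T_P(z_k)\ge\frac14$;
- $[z_{k+1}]_P\ge2c_k$, and then $c_{k+2}\ge2c_k$.

Suppose that $L_N<L$, with $L\ge2$. Among the indices $k_0\le k\le N-2$, the first case occurs at most $4T_P(L)$ times. The second occurs at most $\log_2L$ times for each parity of $k$, because $c_k\le L$ for $k\le N$. As $\log L\le T_P(L)$, we conclude that $N\le k_0+1+7T_P(L)$. □

The two theorems settle what can be gained by adding thresholds.

**Corollary 4.1.** *There is an economical $P$-rule that guarantees*

(i) *superlinear convergence if and only if $P$ is infinite;*

(ii) *$\|F(x_k)\|\le\exp(-ck^2)$ for some $c>0$ and all large $k$ if and only if $T_P(L)=O(\sqrt L)$;*

(iii) *an $R$-order greater than one if and only if $T_P(L)=O(\log L)$.*

**Proof.** Sufficiency is Theorem 4.2. For necessity, use the run in Theorem 4.1, whose starting point may be arbitrarily close to the root. If $P$ is finite, that theorem gives $L_N=O(N)$, which excludes superlinear convergence.

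In cases (ii) and (iii), the guarantee gives $L_N\ge L$ for some $N=O(\sqrt L)$ and some $N=O(\log L)$, respectively. Then $T_P(L)\le T_P(L_N)\le D(N+1)$. □

**Remark 4.1.** The rate in (ii) is that of the product of the nominal terms of the AML choice. The levels $2^{2^i}$ achieve it. The levels $2^i$, that is, the thresholds $p_i=1-\exp(-2^i)$, achieve (iii). Both claims follow by integrating $1/[\tau]_P$ between consecutive levels.

## 5. Conclusion

The ratio of actual to predicted reduction can equal 1 in a step that makes almost no progress. On $\mathcal F(\kappa,h)$ with $\kappa\ge\kappa_0$, this makes the worst-case cost of the AML choice quadratic in $h$. No ratio rule that guarantees superlinear convergence reduces the cost to linear. A rule that also sees the backtracking numbers can be both economical and superlinear, but only if its thresholds accumulate at 1. Their spacing then determines the best guaranteed local rate through $T_P$.

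These are worst-case results, and they do not contradict the experiments in [1]. The hard problems have nonsymmetric Jacobians and growing dimension, and the constant $\kappa_0$ in our proof is very large. The local lower bounds concern guarantees that are independent of the inner solver. We do not know whether the global lower bounds hold for symmetric Jacobians.
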